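# Memory, Order and Forgetting in Large-Margin Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The on-line maximum entropy algorithm fits every example it has seen and ignores the order in which they came, but it stores them all. Its relaxation, like Winnow, obtains the same mistake bounds with polynomial memory, but has neither property. We prove that this loss is unavoidable, even for randomized algorithms with arbitrary hypotheses and unlimited computation. At any fixed margin, fitting $T$ examples in $r$ passes takes $T^{1/r}$ bits, up to factors polynomial in the number $n$ of base classifiers and in $\log T$. The upper bound holds for every problem with a mistake bound. An order-independent algorithm with any finite mistake bound needs $2^{\Omega(n)}$ bits. For disjunctions of $k$ variables, an order-independent algorithm making $M\le 0.99n$ mistakes needs $\Omega(n^k/M)$ bits. Finally, conservative order-independent algorithms, and Bayesian posterior sampling under every prior, make $\Omega(n)$ mistakes on sequences where maximum entropy makes $O(1)$.

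## 1 Introduction

This paper asks what must be given up when a batch learning principle is turned into an incremental algorithm. We work in the mistake-bound model. In each trial an algorithm sees a vector $\mathbf x\in\{0,1\}^n$ of base classifier predictions, guesses its class, and is told the answer.

Long and Wu [15] analyzed two algorithms in this model. The first, OME, applies maximum entropy discrimination [9] to all past examples. The second, ROME, summarizes the past by one linear inequality. Each makes at most $\frac{\ln n}{2\gamma^2}$ mistakes when some weighted vote has margin $\gamma$, and each can be tuned to make at most $ek\ln n$ mistakes on disjunctions of $k$ variables.

Their other virtues are complementary. OME *does not forget*: its hypothesis is correct on all past examples. It is also *order independent*. ROME needs little memory, and it is *conservative*: it changes its hypothesis only after a mistake. One might hope that a better relaxation would combine these virtues. We show that none does.

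Our main result determines the memory needed to avoid forgetting. Fix $\gamma<1/2$ and a number $r$ of passes. Fitting $T$ examples with margin $\gamma$ requires $\Omega(T^{1/r})$ bits, already for $n=O(\log T)$. Conversely, any algorithm with mistake bound $M$ can be converted into an $r$-pass algorithm that fits the data with $T^{1/r}\,\mathrm{poly}(n,M,\log T)$ bits. If a fraction $\epsilon$ of the data may be forgotten, both bounds hold with $\epsilon^{-1/r}$ in place of $T^{1/r}$.

It follows that an order-independent algorithm with $S$ bits makes $\Omega(T/S)$ mistakes in $T$ trials. Running OME on a random subsample nearly matches this. For disjunctions there is an abrupt transition. With $n$ bits, an order-independent algorithm can guarantee $n$ mistakes, but guaranteeing $0.99n$ takes $\Omega(n^{k-1})$ bits. Even with unlimited memory, an algorithm that is both order independent and conservative makes $\Omega(n)$ mistakes at a fixed margin. The same bound holds for sampling from a Bayesian posterior, whatever the prior and the noise model.

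The closest earlier work is by Chen, Papadimitriou and Peng [4]. For a class constructed for the purpose, they showed that one-pass continual learning needs memory linear in the number of tasks. They also gave a multi-pass boosting algorithm with exponent $O(1/r)$, and a multi-pass lower bound for proper learners. Kane, Livni, Moran and Yehudayoff [10] traded rounds against communication for learning halfplanes without a margin. Tradeoffs between passes and memory are also known for linear programming in low dimension [1, 3, 7], where the optimum itself must be found. Our bounds determine the exponent exactly for unrestricted hypotheses, and the lower bound holds on streams where OME makes a constant number of mistakes. Other accounts of the cost of not forgetting and of order invariance appear in [12, 18].

Littlestone and Mesterharm [14] obtained a relative of Winnow by showing a Bayesian algorithm only its mistakes, which destroys order independence. Sollich [22] studied the normalization problem that arises when margin losses are read as likelihoods. Limits of Bayesian prediction in other settings are proved in [6, 20]. Dimension-dependent lower bounds for large-margin classes are known for list replicability [2].

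The proofs go roughly as follows. The lower bound hides a game of pointer chasing [17] in the data. The negative examples spell out one player's strategy and the positive examples spell out the other's. The label records who first left the true path, and hashing expresses this as a large-margin vote. We then apply standard round elimination [11, 21]. The upper bound uses the mistakes of an on-line algorithm to cut the stream into a few segments. For each pair of segments, a whole round of sampling and refitting, in the style of Clarkson [5], then fits into one pass. The bound for conservative algorithms is isoperimetric, like the tiling arguments used for replicability in [8].

These results suggest that Winnow's sensitivity to order is necessary for its economy, and that margin constraints give maximum entropy discrimination a power that posterior sampling lacks.

## 2 Preliminaries

Write $[N]=\{1,\dots,N\}$. An *example* is a pair $(\mathbf x,y)\in\{0,1\}^n\times\{0,1\}$. A *hypothesis* is any function $h:\{0,1\}^n\to\{0,1\}$. It *fits* a set of examples if it is correct on all of them.

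### 2.1 Margins and mistake bounds

Fix $0<\gamma<1/2$ and let $\alpha=1/2-\gamma$. A set of examples has *margin* $\gamma$ if some probability distribution $\mathbf p^*$ on $[n]$ satisfies $\mathbf p^*\cdot\mathbf x\ge1-\alpha$ on its positive examples and $\mathbf p^*\cdot\mathbf x\le\alpha$ on its negative ones.

More generally, a *problem* declares certain sets of examples *legal*. Subsets of legal sets are legal, and no legal set gives a point both labels. A sequence, possibly with repetitions, is legal if its set of examples is. An algorithm has *mistake bound* $M$ if its expected number of mistakes on each fixed legal sequence is at most $M$.

OME predicts with the weighted vote of largest entropy among those with margin $\gamma$ on the past. Let $D$ denote relative entropy and $\mathbf u$ the uniform distribution.

**Lemma 1 ([15])** *If $\mathbf p^*$ has margin $\gamma$ on all trials, OME makes at most $D(\mathbf p^*\|\mathbf u)/(2\gamma^2)\le(\ln n)/(2\gamma^2)$ mistakes.*

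A deterministic algorithm keeps its mistake bound $M$ if it is updated only on its mistakes [13]. Its hypothesis is then determined by a list of at most $M$ examples, which takes $(n+2)M$ bits.

### 2.2 Memory and order

An algorithm *uses $S$ bits* if it carries a state in $\{0,1\}^S$ from one example to the next. Its hypothesis may be any function of the state, the time, and an unlimited random string that is not charged to its memory. Its next state may be any function of these and the current example. An *$r$-pass algorithm* reads the same stream $r$ times and then outputs its hypothesis.

An on-line algorithm is *order independent* if, on legal sequences, the distribution of its hypothesis depends only on the multiset of past examples. It is *conservative* if its hypothesis changes only after a mistake.

### 2.3 Information and isoperimetry

Let $V$ denote variation distance. The next lemma is a standard form of average encoding [11].

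**Lemma 2** *Let $Z=(Z_1,\dots,Z_N)$ have independent components, let $Z'$ be an independent copy, and let $W\in\{0,1\}^S$ be a function of $Z$. If $J\in[N]$ is uniform and independent of these, then*
$$V\big((W,J,Z_J),\,(W,J,Z'_J)\big)\le\sqrt{\frac{S\ln2}{2N}}.$$

**Proof**: The relative entropy between the two distributions is $\frac1N\sum_j I(W;Z_j)$. By independence this is at most $I(W;Z)/N\le(S\ln2)/N$. Apply Pinsker's inequality $D\ge2V^2$ [19]. ∎

**Lemma 3 ([16])** *Let $m\ge2$ and $B\subseteq[q]^m$. For some $j$, deleting the $j$th coordinate maps $B$ onto a set of size at least $|B|^{1-1/m}$.*

## 3 Memory with Margin

Theorems 4 and 5 together form the main result.

**Theorem 4** *For all $\gamma$ and $r$ there is a constant $C(\gamma,r)$ such that the following holds whenever $N\ge2$ and $n\ge C(\gamma,r)\ln N$. Suppose that, on every stream of $2N^r$ examples with margin $\gamma$, an $r$-pass algorithm outputs a hypothesis that fits the stream with probability at least $2/3$. Then it uses at least $N/(23r^2)$ bits.*

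**Proof**: We define a game, bound its value, and show that the algorithm plays it well.

*The game.* Take the complete $N$-ary tree of depth $d$, with leaves $[N]^d$. Its internal levels belong alternately to Alice and Bob. Each internal node has a pointer to one of its children, known to the node's owner. Each leaf $v$ has a mark $a(v)\in[4]$ known to Alice and a mark $b(v)\in[4]$ known to Bob. All pointers and marks are independent and uniform. Let $v^*$ be the leaf reached by following the pointers from the root.

The players alternately send $S$-bit messages, $d$ in total, starting with the player who does *not* own the root. A referee sees the messages and $v^*$, and chooses $f:[4]\to\{0,1\}$. They win if $f(a(v^*))=0$ and $f(b(v^*))=1$. Randomness does not help them, since it can be fixed.

*Its value.* Let $\eta=\sqrt{(S\ln2)/(2N)}$. We claim that the probability of winning is at most $1/4+d\eta$, whoever owns the root. For $d=0$, the function $f$ is fixed. If it equals 1 on a fraction $z$ of $[4]$, the probability is $z(1-z)\le1/4$.

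For $d\ge1$, take a deterministic protocol. Suppose Alice speaks first; the other case is symmetric. Her input is $(Z_1,\dots,Z_N)$, where $Z_j$ is her part of the $j$th subtree. Let $W$ be her first message and $J$ the root pointer.

We build a protocol for depth $d-1$. The players and the referee jointly draw $(W,J)$ from its true distribution, independently of the given input. The players place their input in subtree $J$. Bob draws his parts of the other subtrees uniformly. Alice draws hers from their conditional distribution given $(W,J,Z_J)$, or arbitrarily if that triple is impossible. They continue the old protocol as if $W$ had been sent.

By Lemma 2, this execution is within variation distance $\eta$ of a true one. It uses $d-1$ messages, Bob speaks first, and the root pointer of the subtree, if there is one, is Alice's. The claim follows by induction.

*The stream.* Let $d=2r$, and let Bob own the nodes of even depth, including the root. Call a leaf *Alice's* if its path follows the pointer at each of her nodes, and define *Bob's* leaves likewise. Each player has $N^r$ leaves and knows which they are. The stream lists the points $(v,a(v))$ for Alice's leaves, with label 0, and then the points $(v,b(v))$ for Bob's leaves, with label 1.

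Suppose $v\ne v^*$, and let $\ell$ be the length of their longest common prefix. Then $v$ disobeys the pointer at depth $\ell$. So $\ell$ is even if $v$ is Alice's and odd if $v$ is Bob's. In both cases the label is $\ell\bmod2$.

*The base classifiers.* Let $Q=\lceil2/\alpha\rceil$ and $m=\lceil4\alpha^{-2}\ln N\rceil$. Fix maps $\phi_1,\dots,\phi_m:[N]\to[Q]$ such that any two distinct symbols collide under at most $\alpha m$ of them. Such maps exist: for random maps, Hoeffding's inequality bounds the failure probability of each pair by $e^{-m\alpha^2/2}\le N^{-2}$.

There is one base classifier for each $(s,g,\beta)\in[m]\times[Q]^{2r}\times[4]$. On the point $(v,c)$, it finds the length $\ell$ of the longest common prefix of $g$ and $(\phi_s(v_1),\dots,\phi_s(v_{2r}))$. If $\ell<2r$, it outputs $\ell\bmod2$. Otherwise it outputs 1 exactly when $c=\beta$. With $C(\gamma,r)=20Q^{2r}/\alpha^2$ there are at most $n$ classifiers. Represent each point by their outputs, padded with zeros.

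Suppose $a(v^*)\ne b(v^*)$. Let $\mathbf p^*$ be uniform on the $m$ classifiers
$$\big(s,\ (\phi_s(v^*_1),\dots,\phi_s(v^*_{2r})),\ b(v^*)\big),\qquad s\in[m].$$
All of them are correct on the two examples at $v^*$. On an example with $v\ne v^*$, the $s$th is correct unless $\phi_s$ identifies the first two symbols at which $v$ and $v^*$ differ. So the stream has margin $\gamma$.

*The protocol.* The players run the algorithm with a shared random string. Each sends the state on finishing his or her half of a pass. This makes $2r$ messages, starting with Alice. The referee obtains the output $h$ from the last message and sets $f(c)=h(v^*,c)$.

Since $a(v^*)\ne b(v^*)$ with probability $3/4$, they win with probability at least $\frac34\cdot\frac23=\frac12$. Hence $2r\eta\ge1/4$, which gives $S\ge N/(32r^2\ln2)\ge N/(23r^2)$. ∎

Without padding, these streams have $D(\mathbf p^*\|\mathbf u)=\ln(4Q^{2r})$. By Lemma 1, OME makes a number of mistakes on them that is bounded independently of $N$.

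Next we match the exponent. The algorithm applies to every problem with a mistake bound.

**Theorem 5** *Suppose a problem has a deterministic algorithm with an integer mistake bound $M\ge1$. For all $r$, $T$ and $\epsilon\in(0,1]$, there is an $r$-pass algorithm using*
$$O\big(rn^2M^4\epsilon^{-1/r}+M^2\log T\big)$$
*bits which, on every legal stream of length at most $T$, with probability at least $2/3$ misclassifies less than a fraction $\epsilon$ of the stream.*

**Proof**: Let $\mathcal A$ be the given algorithm, updated only on mistakes. Run it afresh on the stream in each pass. It errs at the same positions every time. Store those examples. They cut the rest of the stream into segments $E_0,\dots,E_M$, some possibly empty. Each $E_i$ is fitted by a hypothesis $h_i$ of $\mathcal A$, which can be recovered from the stored examples.

Set
$$\eta=\Big(\frac{\epsilon}{M+1}\Big)^{1/r},\qquad L=(n+3)(M+1),\qquad s=\Big\lceil\frac{L+\ln(3r(M+1)^2)}{\eta}\Big\rceil.$$

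*One pair of segments.* Run the following in parallel for all triples $(i,j,y)$ with $i<j$ and $y\in\{0,1\}$. Let $A$ be the multiset of points in $E_i$ with label $1-y$, and $B$ the set of points in $E_j$ with label $y$. All of $A$ precedes all of $B$. We maintain a set $R\supseteq B$, initially $\{0,1\}^n$. Each pass has three steps.

1. While reading $E_i$, use reservoir sampling to draw $s$ independent uniform members of $A\cap R$, or none if it is empty.
2. While reading $E_j$, run a new copy of $\mathcal A$. When $\mathbf x\in B$ arrives, repeatedly give this copy an example that it misclassifies, taken from $(\mathbf x,y)$ and the labeled sample, until there is none. Record the resulting hypothesis.
3. Let $G$ be the set of points to which some recorded hypothesis gives label $y$. Replace $R$ by $R\cap G$.

The copy in step 2 sees a legal sequence, so it is given at most $M$ examples in total. The set $G$ contains $B$ and avoids the sample. It is determined by a list of at most $M$ examples together with the set of prefixes of that list whose hypotheses were recorded. Thus $G$ belongs to a fixed family of at most $2^L$ sets.

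The probability that some member of this family avoids the sample while containing more than a fraction $\eta$ of $A\cap R$ is at most
$$2^Le^{-\eta s}\le\frac1{3r(M+1)^2}.$$
There are $M(M+1)$ triples and $r$ passes. So with probability at least $2/3$, the final set $R_{ijy}$ of every triple satisfies
$$|A\cap R_{ijy}|\le\eta^r|A|.\tag{1}$$

*Combining the pairs.* Define
$$P_{ij}=\begin{cases}h_i^{-1}(1)&\text{if }i=j,\\ R_{ji1}&\text{if }i>j,\\ \{0,1\}^n\setminus R_{ij0}&\text{if }i<j.\end{cases}$$
Output the indicator of $\bigcup_i\bigcap_jP_{ij}$, corrected on the stored examples.

A positive example in $E_i$ lies in $P_{ij}$ for all $j\le i$. So it is misclassified only if it lies in $R_{ij0}$ for some $j>i$. A negative example in $E_j$ lies outside $P_{ij}$ for all $i\le j$. So it is misclassified only if it lies in $R_{ji1}$ for some $i>j$. Every error is therefore counted on the left of (1) for some triple. Each example belongs to $A$ for at most $M$ triples, so the fraction misclassified is at most $M\eta^r<\epsilon$.

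Each triple needs $O(ns+rL+\log T)$ bits, which gives the stated total. ∎

Setting $\epsilon=1/T$ makes the output fit the whole stream. In the other direction, Theorem 4 with $N=\lfloor(2\epsilon)^{-1/r}\rfloor$ shows that $\Omega(\epsilon^{-1/r})$ bits are needed for small $\epsilon$, provided $T\ge1/\epsilon$ and $n\ge C(\gamma,r)\ln N$. Theorem 5 covers the margin problem by Lemma 1. It also covers every class of VC dimension $d$ on $\{0,1\}^n$, since the Halving Algorithm [13] gives $M=O(dn)$.

We now turn to order independence.

**Theorem 6** *Let $M\ge1$, $T\ge12M$ and $n\ge C(\gamma,1)\ln(T/M)$. An order-independent algorithm that makes at most $M$ expected mistakes on all sequences of length $T$ with margin $\gamma$ uses at least $T/(207M)$ bits.*

**Proof**: Let $N=\lfloor T/(6M)\rfloor$, so that $N\ge2$ and $N\ge T/(9M)$. We build a one-pass algorithm for streams of length $2N$. From the random string, draw $t$ uniformly from $\{0,\dots,T-1\}$, and then draw $t$ independent uniform indices from $[2N]$. On reading the $i$th example, give it to the on-line algorithm as many times as $i$ was drawn.

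By order independence, the final hypothesis has the same distribution as if the examples had been given in the order drawn. Its expected error on a uniform example from the stream is thus the probability of a mistake on a uniformly chosen one of $T$ independent random trials. This is at most $M/T$. The expected number of misclassified examples is at most $2NM/T\le1/3$. Theorem 4 now gives $S\ge N/23$. ∎

Taking $T/M$ exponential in $n$ shows that an order-independent algorithm with *any* finite mistake bound needs $2^{\Omega(n)}$ bits.

Theorem 6 is tight up to a factor polynomial in $n$ and $\log T$. For $3\ln T\le s\le T$, keep each example independently with probability $s/T$, and predict with OME on the kept examples. Whether an example is kept is independent of whether it was a mistake. The kept mistakes are the mistakes of a run of OME. So the expected number of mistakes is at most $\frac Ts\cdot\frac{\ln n}{2\gamma^2}$. If more than $2s$ examples are kept, predict 0 from then on. This has probability at most $e^{-s/3}\le1/T$, so it adds at most one expected mistake. The resulting algorithm is order independent and uses $O(ns)$ bits.

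## 4 Memory for Learning Disjunctions

In this section a sequence is legal if it is labeled by a disjunction of $k$ of the $n$ variables.

Forgetting is easy to avoid here. The elimination algorithm predicts with the disjunction of all variables that have never been 1 in a negative example. It uses $n$ bits, is order independent, and makes at most $n$ mistakes. We show that no order-independent algorithm with modest memory does appreciably better.

A weak form of order independence suffices for this. Call an algorithm *$\delta$-order independent* if reordering a legal sequence changes the probability of predicting 1 on any next point by at most $\delta$.

**Theorem 7** *Let $g\ge1$ and $w\ge2$ be integers with $gw+k-1\le n$. Suppose a $\delta$-order independent algorithm for disjunctions uses $S$ bits and has mistake bound $M<(1-\delta)(w-1)$. Then*
$$S\ge\frac g2\binom{n-gw}{k-1}\Big(1-\delta-\frac M{w-1}\Big)^2.$$

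**Proof**: Divide the variables into $g$ blocks of size $w$ and a pool of size $n-gw$. A *context* $c=(U,B)$ consists of a set $U$ of $k-1$ pool variables and a block $B$. There are $N=g\binom{n-gw}{k-1}$ contexts.

For $u\in B$, let $\mathbf x(c,u)$ be 0 on $U\cup(B\setminus\{u\})$ and 1 elsewhere. Let $f_{c,u}$ be the disjunction of $U\cup\{u\}$. Then
$$f_{c,u}(\mathbf x(c',u'))=0\quad\text{if and only if}\quad c'=c\text{ and }u'\ne u.\tag{2}$$

Fix a large integer $K$ and consider the following experiment.

1. For each context $c$, independently draw $u_c$ uniformly from its block and $j_c$ uniformly from $\{0,\dots,K-1\}$. Present $j_c$ copies of $(\mathbf x(c,u_c),1)$.
2. Draw a uniform context $J=(U,B)$, a uniform ordering $v_1,\dots,v_{w-1}$ of $B\setminus\{u_J\}$, and a uniform $t\in\{0,\dots,w-2\}$. Present $(\mathbf x(J,v_i),0)$ for $i=1,\dots,t$.

By (2), all labels agree with $f_{J,u_J}$. Let $a$ be the probability that the final hypothesis is 1 on $\mathbf x(J,u_J)$. Let $b$ be the probability that it is 1 on $\mathbf x(J,v_{t+1})$.

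Continuing step 2 through all $w-1$ negative examples gives a legal sequence. Averaging over $t$ yields $b\le M/(w-1)$.

Next fix all choices in the experiment except $j_J$. Consider the legal sequence that presents all the other examples first, followed by $K$ copies of $(\mathbf x(J,u_J),1)$. The history before copy $j+1$ is a reordering of the experiment with $j_J=j$. Averaging over $j$ yields $a\ge1-\delta-M/K$.

Finally, $a$ and $b$ must be close. Fix the random string and all the $j_c$. The state $W$ after step 1 is then a function of the independent variables $u_c$. Step 2 and the two tests depend on step 1 only through $(W,J,u_J)$. Replace $u_J$ in them by an independent copy $u'$. Now $(u',v_1,\dots,v_{w-1})$ is a uniform ordering of $B$, independent of $W$. Exchanging $u'$ and $v_{t+1}$ preserves this distribution and leaves the examples presented unchanged. So the two tests return 1 with equal probability.

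By Lemma 2, the replacement changes each probability by at most $\sqrt{(S\ln2)/(2N)}$. Hence $a-b\le\sqrt{2S/N}$. Combine the three inequalities and let $K\to\infty$. ∎

**Corollary 8** *Fix $k$ and $\epsilon\in(0,1)$. An order-independent algorithm for disjunctions with mistake bound $1\le M\le(1-\epsilon)n$ uses $\Omega(n^k/M)$ bits.*

**Proof**: If $M\le n/10$, take $w=2\lceil M\rceil+1$ and $g=\lfloor n/(2w)\rfloor$. Otherwise take $g=1$ and $w=\lceil(1-\epsilon/2)n\rceil+1$. In both cases the pool has size $\Omega(n)$, $g=\Omega(n/M)$, and $1-M/(w-1)\ge\epsilon/2$. ∎

The Halving Algorithm is order independent, keeps one bit for each of the $\binom nk$ disjunctions, and makes at most $k\log_2n$ mistakes. Among order-independent algorithms making $O(\log n)$ mistakes, its memory is therefore optimal up to a factor $O(\log n)$. ROME needs only $O(kn\log n)$ bits.

## 5 Conservative and Bayesian algorithms

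We return to the margin problem and drop the limit on memory.

Let $q=\lceil16^{1/\alpha}\rceil$, assume $n\ge q$, and let $m=\lfloor n/q\rfloor$. Index $mq$ of the base classifiers by $[m]\times[q]$. For $\theta\in[q]^m$, let $\mathbf x_\theta$ be the indicator vector of $\{(j,\theta_j):j\in[m]\}$. Writing $\Delta$ for Hamming distance, define for integers $0\le\rho\le\alpha m$
$$A(\theta,\rho)=\{(\mathbf x_\psi,1):\Delta(\theta,\psi)\le\rho\}\ \cup\ \{(\mathbf x_\psi,0):\Delta(\theta,\psi)\ge m-\rho\}.$$

The distribution $\mathbf p^*=\mathbf x_\theta/m$ has margin $\gamma$ on this set, and $D(\mathbf p^*\|\mathbf u)\le\ln(2q)$. So OME makes at most $\ln(2q)/(2\gamma^2)$ mistakes on any sequence drawn from it, however large $n$ is.

Suppose each legal set $A$ is assigned a distribution $\mu_A$ on the hypotheses that fit $A$. Call the assignment *stable* if
$$\mu_{A'}(h)\ge\mu_A(h)\quad\text{whenever }A\subseteq A'\text{ and }h\text{ fits }A'.$$

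**Lemma 9** *Let $\mu$ be stable, and let $\rho$ be an integer with $\alpha m/2\le\rho\le\alpha m-1$. Draw $\theta$ uniformly and draw $h$ from $\mu_{A(\theta,\rho-1)}$. Then $h$ fits $A(\theta,\rho+1)$ with probability at most $1/2$.*

**Proof**: Let $\nu_\theta(h)$ equal $\mu_{A(\theta,\rho-1)}(h)$ if $h$ fits $A(\theta,\rho+1)$, and 0 otherwise. If $\Delta(\theta,\theta')\le1$, then
$$A(\theta,\rho-1)\subseteq A(\theta',\rho)\subseteq A(\theta,\rho+1),$$
so stability gives $\mu_{A(\theta',\rho)}(h)\ge\nu_\theta(h)$.

Fix $h$ and $\lambda\ge0$, and put
$$B=\{\theta:\nu_\theta(h)>\lambda\},\qquad F=\{\theta:\mu_{A(\theta,\rho)}(h)>\lambda\}.$$
Then $F$ contains every point within distance 1 of $B$.

The set $F$ is small. If $\theta_0,\theta\in F$, then $h(\mathbf x_{\theta_0})=1$ and $h$ fits $A(\theta,\rho)$. So $\theta$ agrees with $\theta_0$ in more than $\rho$ coordinates. Since $q^\rho\ge4^m$,
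$$|B|\le|F|\le2^mq^{m-\rho}\le(q/2)^m.$$

If $B$ is nonempty, choose a coordinate as in Lemma 3. The set $F$ contains all $q$ points of every line in that direction that meets $B$. Thus
$$|F|\ge q|B|^{1-1/m}\ge2|B|.$$
Integrating $|F|\ge2|B|$ over $\lambda$ and summing over $h$ gives $q^m\ge2\sum_\theta\sum_h\nu_\theta(h)$. ∎

**Theorem 10** *Every conservative order-independent algorithm for margin $\gamma$ has mistake bound at least $\alpha m/8-1/2=\Omega(n)$.*

**Proof**: Assume the mistake bound is finite. For a legal set $A$ and a hypothesis $h$ that fits it, consider the probability that the algorithm holds $h$ after a multiset of examples from $A$. Enlarging the multiset within $A$ cannot decrease this probability. Indeed, the new examples may be placed last, and they cannot dislodge $h$. Let $\mu_A(h)$ be the supremum, which is also the limit as all multiplicities grow.

Cycle through $A$ repeatedly. If the hypothesis at the start of a cycle does not fit $A$, that cycle contains a mistake. The probabilities of these events have a finite sum, so they tend to 0. Hence $\mu_A$ is a probability distribution. The assignment is stable because enlarging $A$ enlarges the range of the supremum.

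Let $\rho_i=\lceil\alpha m/2\rceil+2(i-1)$. Let $\rho_1,\dots,\rho_\ell$ be those terms that are at most $\alpha m-1$, so $\ell\ge\alpha m/4-1$. Draw $\theta$ uniformly and present in turn the sets
$$A(\theta,\rho_1-1),\ A(\theta,\rho_1+1),\ A(\theta,\rho_2+1),\ \dots,\ A(\theta,\rho_\ell+1),\tag{3}$$
each repeated $K$ times.

As $K\to\infty$, the distribution of the hypothesis just before the stage for $A(\theta,\rho_i+1)$ tends to $\mu_{A(\theta,\rho_i-1)}$. That stage contains a mistake unless the hypothesis fits it. By Lemma 9, the expected number of mistakes has lower limit at least $\ell/2$. ∎

A *Bayesian model* is a prior on functions $f:\{0,1\}^n\to[0,1]$. Given $f$, labels are independent, and $\mathbf x$ receives label 1 with probability $f(\mathbf x)$. This allows any base classifiers and any such noise model. We require every legal sequence to have positive probability, so that posteriors exist.

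**Theorem 11** *For every Bayesian model, there is a sequence with margin $\gamma$ on which the posterior probabilities $\pi_t$ of label 1 satisfy*
$$\sum_t|y_t-\pi_t|\ge\frac{\alpha m}8-\frac12,$$
*while OME makes at most $\ln(2q)/(2\gamma^2)$ mistakes.*

**Proof**: Draw $f$ from the prior, and then one label for every point. This gives a distribution $P$ on hypotheses, which makes the same predictions as the model on sequences without repeated points. Write $P(A)$ for the probability of fitting $A$, and let $\mu_A$ be $P$ conditioned on that event. This assignment is stable.

Present the sets in (3), omitting examples already shown. In a stage that enlarges $A$ to $A'$,
$$\sum_t|y_t-\pi_t|\ \ge\ 1-\prod_t\big(1-|y_t-\pi_t|\big)\ =\ 1-\frac{P(A')}{P(A)}.$$
By Lemma 9, the right side averages at least $1/2$ over $\theta$. Sum over the $\ell$ stages and choose the best $\theta$. ∎

The sum in Theorem 11 is the expected number of mistakes made by posterior sampling. The theorem does not bound the mistakes of the posterior's majority vote, and we leave that question open for unrestricted models. The vote is order independent, however, so Theorems 6 and 7 apply to it whenever the posterior has a short sufficient statistic.

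For fixed $\gamma$, Theorems 10 and 11 are tight. Every distribution on $[n]$ is within variation distance $\gamma/2$ of one whose entries are multiples of $1/\lceil n/\gamma\rceil$, and there are $2^{O(n\log(1/\gamma))}$ of these. Put the uniform prior on their votes. Posterior sampling then makes $O(n\log(1/\gamma))$ expected mistakes, since the probability of a mistake is the fraction of surviving votes that the trial removes. Drawing a new vote only after a mistake makes this algorithm both conservative and order independent.

## References

[1] S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

[2] A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Borsuk–Ulam and replicable learning of large-margin halfspaces. Preprint, 2025.

[3] T. M. Chan and E. Y. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 37:79–102, 2007.

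[4] X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

[6] P. Grünwald and J. Langford. Suboptimal behaviour of Bayes and MDL in classification under misspecification. arXiv:math/0406221, 2004.

[7] S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*, 2008.

[8] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

[9] T. Jaakkola, M. Meila, and T. Jebara. Maximum entropy discrimination. *NIPS*, 1999.

[10] D. Kane, R. Livni, S. Moran, and A. Yehudayoff. On communication complexity of classification problems. *COLT*, 2019.

[11] H. Klauck, A. Nayak, A. Ta-Shma, and D. Zuckerman. Interaction in quantum communication and the complexity of set disjointness. *STOC*, 2001.

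[12] J. Knoblauch, H. Husain, and T. Diethe. Optimal continual learning has perfect memory and is NP-hard. *ICML*, 2020.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[14] N. Littlestone and C. Mesterharm. An apobayesian relative of Winnow. *NIPS*, 1996.

[15] P. M. Long and X. Wu. Mistake bounds for maximum entropy discrimination. *NIPS*, 2004.

[16] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bulletin of the AMS*, 55:961–962, 1949.

[17] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22(1):211–219, 1993.

[18] Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[19] M. S. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

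[20] D. Ryabko. Things Bayes can't do. arXiv:1610.08239, 2016.

[21] P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74(3):364–385, 2008.

[22] P. Sollich. Bayesian methods for support vector machines: evidence and predictive class probabilities. *Machine Learning*, 46:21–52, 2002.
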